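# On the fluctuation of the supremum of a class of sums of i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $Z$ be the supremum of the sums $\sum_{j=1}^n f(\xi_j)$ over an $L_1$-dense class of functions with $|f|\le1$ and $Ef(\xi_1)^2\le\sigma^2$. We prove that both tails of $Z-EZ$ satisfy a Bennett-type inequality with the variance $n\sigma^2$ of a single sum, from a level that depends neither on $n$ nor on the distribution. We also prove that the Gaussian variance and concentration inequalities hold for $Z$ with almost their exact constants, up to a correction of the order of the dimension of the class. These results follow from a new form of Talagrand's concentration inequality, valid for all bounded classes, in which the expected supremum is replaced by a smaller quantity of optimal order. In the proof we uncover the sample gradually, always at the place where it matters least.*

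## 1. Introduction.

We show that the supremum of an $L_1$-dense class of sums obeys, around its expected value, the estimates known for one sum. This is Theorem 1. It will be deduced from an extension to arbitrary bounded classes, Theorem 2. We begin with the notation.

Let $\xi_1,\dots,\xi_n$ be independent random variables with distribution $\mu$ on a space $(X,\mathcal X)$. Let $\mathcal F$ be a countable class of measurable functions with $|f|\le1$. We write $\nu f=\int f\,d\nu$ and $\sigma_f^2=\mu f^2$, and we fix $\sigma>0$ with $\sigma_f\le\sigma$ for all $f\in\mathcal F$. Given real numbers $c_f$, bounded from above, put
$$Z=\sup_{f\in\mathcal F}\Big(c_f+\sum_{j=1}^nf(\xi_j)\Big).$$
This covers centred and uncentred sums. Suprema of absolute values are obtained by passing to $\mathcal F\cup(-\mathcal F)$. The letters $C,c$ denote positive universal constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line.

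**Definition** (see Major [9]). *The class $\mathcal F$ is $L_1$-dense with parameter $D$ and exponent $L$ if, for every probability measure $\nu$ and $0<t\le1$, it has a subset of at most $Dt^{-L}$ elements whose $L_1(\nu)$-distance from each $f\in\mathcal F$ is less than $t$.*

**Theorem 1.** *Let $\mathcal F$ be $L_1$-dense with $D\ge1$ and $L\ge1$. Put $d=L+\log D$, and let $0<\varepsilon\le1$. Then*
$$\operatorname{Var}Z\le(1+\varepsilon)n\sigma^2+C_\varepsilon d,\tag{1.1}$$
$$P(|Z-EZ|\ge u)\le2\exp\Big\{-\frac{u^2}{2(1+\varepsilon)n\sigma^2+C_\varepsilon(d+u)}\Big\}\quad\text{for }u>0,\tag{1.2}$$
$$P(|Z-EZ|\ge u)\le2\exp\Big\{-cu\log\Big(1+\frac u{n\sigma^2}\Big)\Big\}\quad\text{for }u\ge Cd.\tag{1.3}$$
*If the supremum is almost surely attained at a measurably chosen $f^*$, then $\sigma^2$ may be replaced by $E\sigma_{f^*}^2$ in (1.1).*

In particular, if $n\sigma^2$ stays bounded, then so does the variance of $Z$, although $EZ$ may tend to infinity. If $n\sigma^2\to0$, then $Z$ lies in a deterministic interval of length $Cd$ with probability tending to one.

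For a general class we need a substitute for $d$. Let $\hat\nu_m$ denote the empirical measure of $m$ independent points with distribution $\nu$. Define
$$r_m(\varepsilon)=\sup_{\nu:\ m\nu\le2n\mu}E\sup_{f\in\mathcal F}\big(|\hat\nu_mf-\nu f|-\varepsilon\,\nu f^2\big)_+,\qquad\Delta_\varepsilon=1+\sum_{m=1}^nr_m(\varepsilon)^2,$$
where $\nu$ runs over probability measures. We also use the entropy integrals
$$J(\delta)=\sup_\nu\int_0^\delta\sqrt{1+\log\mathcal N(t,\mathcal F,L_2(\nu))}\,dt,\qquad I=\int_0^1J(\delta)^2\,\frac{d\delta}\delta .$$
Here $\mathcal N$ is the covering number, and $\nu$ runs over finitely supported probability measures.

**Theorem 2 (extension to arbitrary classes).** *For every class $\mathcal F$ as above, $0<\varepsilon\le1$ and $u>0$,*
$$\operatorname{Var}Z\le(1+C\varepsilon)n\sigma^2+C_\varepsilon\Delta_\varepsilon,\tag{1.4}$$
$$P(|Z-EZ|\ge u)\le2\exp\Big\{-\frac{u^2}{2(1+C\varepsilon)n\sigma^2+C_\varepsilon(\Delta_\varepsilon+u)}\Big\},\tag{1.5}$$
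$$P(|Z-EZ|\ge u)\le2\exp\Big\{-cu\log\Big(1+\frac u{n\sigma^2+\Delta_1}\Big)\Big\}.\tag{1.6}$$
*If the supremum is attained at $f^*$, then $\sigma^2$ may be replaced by $E\sigma^2_{f^*}$ in (1.4). Moreover,*
$$\Delta_\varepsilon\le1+64\,E\sup_{f\in\mathcal F}\Big|\sum_{j=1}^n(f(\xi_j)-\mu f)\Big|\qquad\text{and}\qquad\Delta_\varepsilon\le\frac{CI}{\varepsilon^2}.\tag{1.7}$$

The integral $I$ is finite if the uniform entropy is $O(t^{-\alpha})$ with some $\alpha<2$. For all these classes the correction to $n\sigma^2$ is bounded independently of $n$ and $\mu$.

Section 2 shows in what sense these estimates are optimal, Section 3 contains the proofs, and Section 4 comments on the method. We close this section by comparing the results with earlier work.

For Gaussian processes the analogues of (1.1) and (1.2) hold with $\varepsilon=0$ and no correction (see [1]). For sums of independent variables, Talagrand [14] proved an estimate of the form (1.6) with
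$$\Sigma^2=E\sup_f\sum_jf(\xi_j)^2$$
in place of $n\sigma^2+\Delta_1$. The versions of Bousquet [2] and Klein and Rio [6] for centred functions contain $n\sigma^2+2EZ$. The term $EZ$ can be moved out of the variance, but then deviations are measured from $(1\pm\varepsilon)EZ$, as in Massart [10]. By (1.7), Theorem 2 contains, up to constants, the usual inequality with the variance $n\sigma^2+EZ+1$ for suprema of absolute values. We do not claim that $\Delta_1\le C\Sigma^2$ for every class.

These additional terms matter in the Poissonian range of the parameters. Take the centred indicators of $n$ disjoint sets of measure $1/n$. Then $n\sigma^2\le1$, while $\Sigma^2$ and $EZ$ both have order $\log n/\log\log n$. So the earlier inequalities do not yield a bounded variance even in this example.

Major [9] studied this range for $L_1$-dense classes. He proved a Bennett-type bound with the variance $n\sigma^2$ for $P(Z\ge u)$, provided that $u$ exceeds a multiple of the concentration point of the least favourable model. If $n\sigma^2=1$ and $D,L$ are fixed, this threshold has order $\log n/\log\log n$. Estimate (1.3) gives such a bound on both sides of the true concentration point of every model, from a bounded distance. Concentration on boundedly many values was known for special geometric classes, see Penrose [13] and Müller [11].

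## 2. On the sharpness of the estimates.

If $\mathcal F$ consists of one centred function, the central limit theorem shows that the factor $1+\varepsilon$ in (1.1) and (1.2) cannot be replaced by a number less than 1. The Poisson limit theorem shows that the exponent in (1.3) has the right order. The next example deals with the correction terms.

**Example.** Let $1\ge a_1\ge\dots\ge a_n\ge0$ and $\bar a_m=(a_1+\dots+a_m)/m$. Let $X$ consist of a point $0$ of measure $1/2$ and of $n$ groups of $\ell$ points, each point having measure $1/(2n\ell)$. Put $h(0)=0$, and $h=a_k$ on the $k$-th group. Take $c_f=0$ and
$$\mathcal F=\{h1_T:\ T\subset X\setminus\{0\},\ |T|\le n\}.$$
We may choose $\sigma^2=1/(2\ell)$, so $n\sigma^2$ can be made arbitrarily small.

The set $T$ can contain all non-zero sample points, hence $Z=\sum_jh(\xi_j)$. Since $(\mu h)^2\le\frac12\mu h^2$, Hardy's inequality gives
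$$\operatorname{Var}Z\ge\frac14\sum_{k=1}^na_k^2\ge\frac1{16}\sum_{m=1}^n\bar a_m^2 .$$
If $m\nu\le2n\mu$, then every group has $\nu$-measure at most $1/m$. Therefore $r_m(\varepsilon)\le\sup_\nu2\nu h\le2\bar a_m$, and $\operatorname{Var}Z\ge(\Delta_\varepsilon-1)/64$.

Thus the sum of squares in the definition of $\Delta_\varepsilon$ has the right order for every prescribed decay $\bar a_m$ of this form.

If all $a_k=1$, then $\mathcal F$ is a class of sets of Vapnik–Červonenkis (VC) dimension $n$, and $Z$ is binomial with parameters $n$ and $1/2$, however small $\sigma$ is. By Haussler [4], a class of VC dimension $V\ge1$ is $L_1$-dense with $L=V$ and $D=e(V+1)(2e)^V$, so that $d\le CV$. Hence the threshold in (1.3) must have order $d$.

For classes of sets, the VC dimension is in fact equivalent to the best correction term.

**Corollary.** *Let $\mathcal C$ be a countable class of measurable sets of VC dimension $1\le V\le\infty$. Let $\Gamma\in[0,\infty]$ be the least number such that*
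$$\operatorname{Var}\Big(\max_{A\in\mathcal C'}\#\{j\le n:\xi_j\in A\}\Big)\le2n\sup_{A\in\mathcal C'}\mu(A)+\Gamma$$
*for all $n$, $\mu$ and non-empty $\mathcal C'\subset\mathcal C$. Then $(V-8)/64\le\Gamma\le CV$.*

*Proof.* The upper bound follows from (1.1). For the lower bound let $x_0,\dots,x_\ell$ be shattered, $\ell\ge8$, and put $n=\lfloor\ell/8\rfloor$. Give $x_0$ measure $1/2$ and each of the other points measure $1/(2\ell)$. Let $\mathcal C'$ consist of the sets that omit $x_0$ and contain at most $n$ of the other points. The maximum is then binomial with variance $n/4$, so $\Gamma\ge n/4-n^2/\ell\ge n/8\ge(\ell-7)/64$. ∎

## 3. Proofs of Theorems 1 and 2.

We use without further reference the symmetrization and contraction inequalities, Azuma's inequality, the chain rule for relative entropy, and the entropy inequality $E_QY\le K+\log E_Pe^Y$, where $K$ is the relative entropy of $Q$ with respect to $P$. They can be found in [1].

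Fix $\varepsilon$, and write $r_m=r_m(\varepsilon)$, $\kappa=1+\varepsilon$ and $\lambda=n\sigma^2$. For $\theta\ne0$ put $s=|\theta|$ and $\psi(\theta)=\log Ee^{\theta(Z-EZ)}$. Let $Q$ be the probability measure whose density with respect to $P$ is proportional to $e^{\theta Z}$. Then $\psi'(\theta)=E_QZ-EZ$, and the relative entropy of $Q$ is
$$K(\theta)=\theta\psi'(\theta)-\psi(\theta).$$

### Reduction to a finite model

The supremum $Z$ is the bounded limit of suprema over increasing finite subclasses, and $r_m$ does not grow when the class is reduced. So in the proof of (1.4)–(1.6) we may assume that $\mathcal F$ is finite. Replacing $X$ by $X\times[0,1]$, we may also assume that $\mu$ has no atoms.

Divide $X$ into $N\ge4n$ cells of measure $1/N$. If $x$ is a cell, $f(x)$ will denote the average of $f$ on it. The partitions can be chosen so that these averages tend to $f$ in $L_1(\mu)$ as $N\to\infty$, for all $f\in\mathcal F$. Indeed, take a finite partition on whose elements all $f$ have small oscillation, cut its elements into cells, and form the remaining cells from the leftovers.

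Let $S$ be a uniformly chosen set of $n$ cells. The points $\xi_j$ fall into different cells with probability at least $1-n^2/N$. Hence the vector $(\sum_{x\in S}f(x))_{f\in\mathcal F}$ converges in distribution to $(\sum_jf(\xi_j))_{f\in\mathcal F}$. We shall work with
$$Z=Z(S)=\max_f\Big(c_f+\sum_{x\in S}f(x)\Big)$$
and let $N\to\infty$ at the end. All these variables are uniformly bounded, so $\operatorname{Var}Z$, $\psi(\theta)$, $\psi'(\theta)$ and $K(\theta)$ converge to their original values. Let $f^*=f^*(S)$ be the first maximizer in a fixed ordering of $\mathcal F$, and put $p_0=n/N$.

Suppose that for each cell outside a non-empty set of cells $R$ we know whether it belongs to $S$. We call this information a *state*. In a state we use the following notation:

- $m=|S\cap R|$ and $p=m/|R|$;
- $P'$ and $Q'$ are the measures $P$ and $Q$ conditioned on the state;
- $\nu=\nu_R$ is the measure $\mu$ conditioned on the union of the cells of $R$.

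Under $P'$ the set $S\cap R$ is a uniform $m$-element subset of $R$, and $Q'$ has density proportional to $e^{\theta Z}$ with respect to $P'$. We call the state *regular* if $p\le\kappa p_0$. In a regular state $p\le1/2$ and $m\nu\le2n\mu$, hence $m\,\nu f^2\le2\lambda$.

We need Hoeffding's comparison [5] in vector form. For $m\ge1$, a finite family of bounded functions $h$ and a convex function $\Phi$,
$$E_{P'}\Phi\Big(\Big(\sum_{y\in S\cap R}h(y)\Big)_h\Big)\le E\,\Phi\big((m\hat\nu_mh)_h\big).\tag{3.1}$$
To see this, draw $m$ points from $\nu$, and complete the set of cells they hit to an $m$-element subset of $R$ uniformly at random. This subset is uniform. Given it, each of its cells is hit once on average, by symmetry. Now (3.1) is Jensen's inequality.

### The choice of the next cell

The following lemma is the main step. It finds in every regular state a cell whose occupation probability is almost the same under the two measures. Put $g(x)=f^*(x)-\nu f^*$ and
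$$\rho=\frac1mE_{Q'}\Big(\Big|\sum_{y\in S\cap R}g(y)\Big|+s\sum_{y\in S\cap R}g(y)^2\Big).$$
Write $\operatorname{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.

**Lemma 3.1.** *Consider a regular state with $m\ge1$. Choose $x\in R$ so that $q=Q'(x\in S)$ is minimal if $\theta>0$, and maximal if $\theta<0$. Then $p\le e^{2s}q$, and*
$$\operatorname{kl}(q,p)\le\frac{s^2e^{10s}p}{2(1-p)}\Big(\kappa E_{Q'}g(x)^2+\frac2\varepsilon\rho^2\Big).$$

*Proof.* For $x\notin S$ and $y\in S\cap R$, let $S_y$ be obtained from $S$ by replacing $y$ with $x$. Every set that contains $x$ and is compatible with the state arises from exactly $|R|-m$ pairs $(S,y)$. Hence
$$(|R|-m)q=E_{Q'}\Big(1_{\{x\notin S\}}\sum_{y\in S\cap R}e^{\theta(Z(S_y)-Z(S))}\Big).\tag{3.2}$$

Since $|Z(S_y)-Z(S)|\le2$, this shows that the odds ratio $\frac{q(1-p)}{p(1-q)}$ lies in $[e^{-2s},e^{2s}]$. Consequently $p\le e^{2s}q$, and $z(1-z)\ge e^{-2s}p(1-p)$ for all $z$ between $p$ and $q$. By Taylor's formula,
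$$\operatorname{kl}(q,p)\le\frac{e^{2s}p}{2(1-p)}\Big(\frac qp-1\Big)^2.\tag{3.3}$$

Subtracting $m(1-q)$ from (3.2) and dividing by $m$, we get
$$\frac qp-1=E_{Q'}\Big(1_{\{x\notin S\}}\frac1m\sum_{y\in S\cap R}\big(e^{\theta(Z(S_y)-Z(S))}-1\big)\Big).$$
The function $f^*(S)$ takes part in the maximum that defines $Z(S_y)$, so
$$Z(S_y)-Z(S)\ge g(x)-g(y).\tag{3.4}$$
Substituting (3.4) gives a lower bound for $q/p-1$ if $\theta>0$, and an upper bound if $\theta<0$.

The probabilities $Q'(y\in S)$, $y\in R$, have average $p$. By the choice of $x$, we therefore have $q/p-1\le0$ in the first case and $q/p-1\ge0$ in the second. In both cases
$$\Big|\frac qp-1\Big|\le E_{Q'}\Big|\frac1m\sum_{y\in S\cap R}\big(e^{\theta(g(x)-g(y))}-1\big)\Big|.$$

The number $z=g(x)-g(y)$ lies in $[-2,2]$, and $|g(x)|\le2$. Hence
$$|e^{\theta z}-1-\theta z|\le s^2e^{2s}\big(2|g(x)|+g(y)^2\big).$$
As $1+2se^{2s}\le e^{4s}$, we obtain $|q/p-1|\le se^{4s}(E_{Q'}|g(x)|+\rho)$. Insert this in (3.3), and use $(a+b)^2\le\kappa a^2+2b^2/\varepsilon$. ∎

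Next we estimate $\rho$. Put
$$W=\max_f\Big|\sum_{y\in S\cap R}(f(y)-\nu f)\Big|,\qquad b_m=r_m+\varepsilon\min(1,2\lambda/m).$$

**Lemma 3.2.** *In a regular state with $m\ge1$,*
$$\rho\le Ce^{Cs}\Big(b_m+\frac{s\lambda}m\Big),\qquad|E_{Q'}Z-E_{P'}Z|\le\frac2s\log E_{P'}e^{2sW}.\tag{3.5}$$

*Proof.* The number $z_0=\max_f(c_f+\sum_{y\in S\setminus R}f(y)+m\nu f)$ is determined by the state, and $|Z-z_0|\le W$. By Jensen's inequality, the density of $Q'$ is at most $\exp(sW+sE_{P'}W)$. So every random variable $Y$ satisfies
$$E_{Q'}Y\le\frac1s\log E_{Q'}e^{sY}\le E_{P'}W+\frac1s\log E_{P'}e^{s(W+Y)}.\tag{3.6}$$
Since $|E_{Q'}Z-E_{P'}Z|\le E_{Q'}W+E_{P'}W$, the choice $Y=W$ and Jensen's inequality prove the second estimate.

For the first one we use Bousquet's inequality [2]. Let $Y$ be the supremum of $m\hat\nu_mh$ over a countable class of functions with $\nu h=0$, $|h|\le b$ and $m\,\nu h^2\le v$. The inequality states that
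$$\log Ee^{t(Y-EY)}\le(v+2bEY)\,b^{-2}(e^{bt}-1-bt)\qquad(t\ge0).$$

We apply it to two variables.

- The first is $Y_1=m\max_f|\hat\nu_mf-\nu f|$. Here $b=2$ and $v=2\lambda$. Also $EY_1\le mb_m$, because $\nu f^2\le\min(1,2\lambda/m)$.
- The second is $Y_2=m\max_f|\hat\nu_mh_f-\nu h_f|$ with $h_f=(f-\nu f)^2$. Here $b=4$ and $v=8\lambda$. Symmetrization and contraction give $EY_2\le32EY_1$.

Put $U=\max_f\sum_{y\in S\cap R}h_f(y)$. Since $m\,\nu h_f\le2\lambda$, formula (3.1) yields, for $t>0$,
$$\log E_{P'}e^{tW}\le Cte^{Ct}(mb_m+t\lambda),\qquad\log E_{P'}e^{tU}\le Cte^{Ct}(mb_m+\lambda).$$
The square of a cell average is at most the average of the square, so $m\rho\le E_{Q'}W+sE_{Q'}U$. Apply (3.6) with $Y=W$ and with $Y=U$, using the Schwarz inequality in the second case. ∎

### Uncovering the sample

Fix a real number $M\ge1$. Start from the state in which $R$ contains all cells. As long as the state is regular and $m\ge M$, choose a cell by Lemma 3.1, look whether it belongs to $S$, and remove it from $R$.

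We attach the index $k$ to the objects belonging to the state after $k$ steps, so the next cell is $x_k$. Let $\tau$ be the total number of steps. A step is made only if $|R|\ge2$, so $R$ never becomes empty. Let $K_\tau$ be the relative entropy of the law of the final state under $Q$ with respect to its law under $P$. Let $G$ be the event that the final state is not regular.

**Lemma 3.3.** *For every function $\varphi\ge0$,*
$$K_\tau\le\frac{s^2e^{10s}}{2(1-2p_0)}\Big(\kappa^2nE_Q\sigma_{f^*}^2+\frac2\varepsilon E_Q\sum_{k<\tau}p_k\rho_k^2\Big),\tag{3.7}$$
$$E_Q\sum_{k<\tau}p_k\varphi(m_k)\le e^{2s}\sum_{M\le m\le n}\varphi(m),\tag{3.8}$$
$$E_Q(m_\tau1_G)\le C_\varepsilon(1+K_\tau),\tag{3.9}$$
$$K(\theta)\le K_\tau+8s^2\big(M+C_\varepsilon(1+K_\tau)\big).\tag{3.10}$$

*Proof of (3.7).* By the chain rule, $K_\tau=E_Q\sum_{k<\tau}\operatorname{kl}(q_k,p_k)$. Apply Lemma 3.1 to each term. The event $\{k<\tau\}$ and the objects $p_k,x_k,R_k$ are determined by the $k$-th state. Hence
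$$E_Q\sum_{k<\tau}p_kE_{Q'_k}g_k(x_k)^2\le\kappa p_0\,E_Q\sum_{k<\tau}\big(f^*(x_k)-\nu_{R_k}f^*\big)^2.$$

For a fixed $f$, the quantity $\min_a\sum_{y\in R}(f(y)-a)^2$ decreases by at least $(f(x)-\nu_Rf)^2$ when $x$ is removed from $R$. Its initial value is at most $N\sigma_f^2$. So the last sum is at most $N\sigma_{f^*}^2$ for every $S$, and (3.7) follows.

*Proof of (3.8).* Use $p_k\le e^{2s}q_k$, and replace $q_k$ by $1_{\{x_k\in S\}}$ under the expectation. Each value of $m$ occurs in at most one step with $x_k\in S$.

*Proof of (3.9).* After time $\tau$, uncover the remaining cells in a fixed order. Under $P$ each step finds an element of $S$ with conditional probability $m_k/|R_k|$. So the successful steps form a uniform $n$-element subset of the $N$ steps.

If $G$ occurs and $m_\tau=m$, then $m\ge1$, and the last $\lfloor m/(\kappa p_0)\rfloor$ steps contain at least $m$ successes. The number of successes in these steps is hypergeometric with mean at most $m/\kappa$. Chernoff's bound, which is valid for this law by [5], gives
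$$P(G,\ m_\tau=m)\le e^{-\gamma m},\qquad\gamma=\log\kappa-1+1/\kappa>0.$$
Thus $E_P\exp(\gamma m_\tau1_G/2)\le C_\varepsilon$, and the entropy inequality yields (3.9).

*Proof of (3.10).* In the final state put $\chi(t)=\log E_{P'}e^{t(Z-E_{P'}Z)}$. Reveal the elements of $S\cap R$ one by one, in random order. Exchanging two cells changes $Z$ by at most 2, so the martingale differences are bounded by 2. Azuma's inequality gives $\chi(t)\le2m_\tau t^2$.

The function $\chi$ is convex and non-negative. So the relative entropy of $Q'$ with respect to $P'$ is
$$\theta\chi'(\theta)-\chi(\theta)\le\chi(2\theta)\le8s^2m_\tau .$$
By the chain rule, $K(\theta)\le K_\tau+8s^2E_Qm_\tau$. Outside $G$ we have $m_\tau<M$, and on $G$ we use (3.9). ∎

### Proof of Theorem 2

*The variance.* Take $M=1$, and let $\theta\to0$ with $N$ fixed. In a regular state with $m\ge1$, formula (3.1) shows that
$$Y=\max_f\Big(\frac1m\Big|\sum_{y\in S\cap R}(f(y)-\nu f)\Big|-\varepsilon\,\nu f^2\Big)_+$$
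satisfies $E_{P'}Y\le r_m$. The density of $Q'$ is at most $e^{2sn}$, so
$$\rho\le\varepsilon E_{Q'}\nu\big((f^*)^2\big)+e^{2sn}r_m+4s.$$

For every $f$ we have $\nu_Rf^2\le\min(1,N\sigma_f^2/|R|)$, and therefore
$$\sum_{k<\tau}p_k(\nu_{R_k}f^2)^2\le2p_0\int_0^\infty\min(1,N\sigma_f^2/t)^2\,dt=4n\sigma_f^2.$$
Together with Jensen's inequality and (3.8), this gives
$$E_Q\sum_{k<\tau}p_k\rho_k^2\le8\varepsilon^2nE_Q\sigma_{f^*}^2+2\sum_{m=1}^nr_m^2+o(1).$$
Since $K(\theta)=\frac12\theta^2\operatorname{Var}Z+o(\theta^2)$, formulas (3.7) and (3.10) imply
$$\operatorname{Var}Z\le\frac1{1-2p_0}\Big((1+19\varepsilon)nE\sigma_{f^*}^2+\frac4\varepsilon\sum_{m=1}^nr_m^2\Big)+C_\varepsilon.$$
Letting $N\to\infty$ we get (1.4).

The largest value of $\sigma_f^2$ among the maximizers is an upper semicontinuous function of the vector of sums. So (1.4) holds with its expectation in place of $\sigma^2$. To treat an arbitrary maximizer $f^*$, apply this with $c_f-t\sigma_f^2$ instead of $c_f$, where $t>0$. Every maximizer $f$ of the new problem has $\sigma_f\le\sigma_{f^*}$, and we may let $t\to0$. For a countable class, note that the approximating finite subclasses contain $f^*$ with probability tending to one.

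*Small values of $\theta$.* Let $M\ge1+s\lambda$. We have $\sum_{m\ge1}\min(1,2\lambda/m)^2\le4\lambda$ and $\sum_{m\ge M}m^{-2}\le2/M$. Hence
$$\sum_{M\le m\le n}\Big(b_m+\frac{s\lambda}m\Big)^2\le3\sum_{M\le m\le n}r_m^2+12\varepsilon^2\lambda+6s\lambda.$$
By (3.5), (3.7) and (3.8), for every $\theta\ne0$,
$$K_\tau\le\frac{s^2e^{Cs}}{2(1-2p_0)}\Big(\Big(1+C\varepsilon+\frac{Cs}\varepsilon\Big)\lambda+\frac C\varepsilon\sum_{M\le m\le n}r_m^2\Big).\tag{3.11}$$

For $s\le1$ choose $M=1+s\lambda$, apply (3.10), and let $N\to\infty$. This gives
$$K(\theta)\le\tfrac12s^2(1+C_\varepsilon s)v,\qquad v=(1+C\varepsilon)\lambda+C_\varepsilon\Delta_\varepsilon,$$
where we may assume $C_\varepsilon\ge1$. Since $(\psi(\theta)/\theta)'=K(\theta)/\theta^2$, integration yields
$$\psi(\theta)\le\tfrac12s^2(1+C_\varepsilon s)v\qquad(s\le1).\tag{3.12}$$
Markov's inequality with $s=u/(v+C_\varepsilon u)$ proves (1.5).

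*Large values of $\theta$.* Let $\varepsilon=1$, $s\ge1$ and $M\ge1+s\lambda$. In the finite model, let $\bar Z$ be the $P$-conditional expectation of $Z$ given the final state. The entropy inequality and Jensen's inequality give
$$|E_Q\bar Z-EZ|\le K_\tau+\max(\psi(1),\psi(-1)).$$

It remains to estimate $E_Q(Z-\bar Z)$, and for this we condition on the final state. On $G$ we use $|E_{Q'}Z-E_{P'}Z|\le2m_\tau$ and (3.9). Outside $G$, formulas (3.5) and (3.1) bound this difference by
$$B(s,M)=\frac2s\,\sup_{m,\nu}\ \log E\exp\Big(2sm\sup_f|\hat\nu_mf-\nu f|\Big),$$
where $1\le m<M$ and $m\nu\le2n\mu$.

Now use (3.11), let $N\to\infty$, and use (3.12). We obtain, with a universal constant $C_0$,
$$|\psi'(\theta)|\le C\Delta_1+Ce^{C_0s}\Big(\lambda+\sum_{M\le m\le n}r_m(1)^2\Big)+B(s,M).\tag{3.13}$$
The right-hand side increases with the class, so (3.13) also holds for countable classes.

We turn this into a tail estimate as follows. Suppose that $a\ge0$ and $w>0$ satisfy $\lambda+\Delta_1\le C(a+w)$. Suppose also that $|\psi'(\theta)|\le a+we^{C_1s}$ for $s\ge1$, with a universal $C_1\ge1$. Then
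$$P(|Z-EZ|\ge u)\le2\exp\{-cu\log(1+u/w)\}\qquad(u\ge4a).\tag{3.14}$$
Indeed, if $u\ge4e^{C_1}w$, take $s=C_1^{-1}\log(u/4w)$. Then $\psi(\theta)\le s|\psi'(\theta)|\le su/2$, so the probability is at most $2e^{-su/2}$. If $4a\le u<4e^{C_1}w$, then $\lambda+\Delta_1+u\le Cw$, and (1.5) gives the bound $2e^{-cu^2/w}$.

Take $M=1+s\lambda$ in (3.13), and use the trivial estimate $B(s,M)\le8M$. The above conditions then hold with $a=0$ and $w=\lambda+\Delta_1$. This proves (1.6).

*The first estimate in (1.7).* Denote the expectation on its right-hand side by $\mathcal E$. Let $m\nu\le2n\mu$. Then $\mu$ is a mixture in which $\nu$ has weight $m/2n$. The integer mean of a binomial law is a median, so with probability at least $1/2$ a sample of size $2n$ from $\mu$ contains at least $m$ points drawn from $\nu$.

Let $\eta_j$ be independent with law $\nu$, let $\omega_j$ be independent random signs, and put $\tilde f=f-\mu f$. Symmetrization and Jensen's inequality give
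$$mE\sup_f|\hat\nu_mf-\nu f|\le2E\sup_f\Big|\sum_{j\le m}\omega_j\tilde f(\eta_j)\Big|\le4E\sup_f\Big|\sum_{j\le2n}\omega_j\tilde f(\xi_j)\Big|\le16\mathcal E.$$
Hence $\sum_mr_m^2\le\int_0^\infty\min(2,16\mathcal E/t)^2\,dt=64\mathcal E$.

*The second estimate in (1.7).* We use two maximal inequalities of van der Vaart and Wellner, Theorem 2.1 of [16] and Theorem 2.14.1 of [15]. For every $\nu$ and $0<\delta<1$ they state that
$$E\sup_{\nu f^2<\delta^2}|\hat\nu_mf-\nu f|\le C\Big(\frac{J(\delta)}{\sqrt m}+\frac{J(\delta)^2}{m\delta^2}\Big),\qquad E\sup_f|\hat\nu_mf-\nu f|^2\le\frac{CJ(1)^2}m.$$
For the functions with $\nu f^2\ge\delta^2$ we apply $(z-\varepsilon\delta^2)_+\le z^2/(\varepsilon\delta^2)$. This gives
$$r_m\le C\Big(\frac{J(\delta)}{\sqrt m}+\frac{J(1)^2}{\varepsilon m\delta^2}\Big).\tag{3.15}$$

Put $j=J(1)^2$. Since $J(\delta)\ge\delta J(1)$, we have $1\le j\le2I$. For $m\le j$ use $r_m\le2$, and for $m>j$ take $\delta=(j/m)^{1/8}$. Then
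$$\sum_mr_m^2\le4j+C\sum_{m>j}\frac{J((j/m)^{1/8})^2}m+\frac C{\varepsilon^2}\sum_{m>j}\Big(\frac jm\Big)^{3/2}\le\frac{CI}{\varepsilon^2}.$$
Theorem 2 is proved. ∎

### Proof of Theorem 1

For (1.3) we need a good bound on $B(s,M)$. The next lemma is an uncentred estimate of the kind proved in [9]. It will be applied only to the part of the sample that has not been uncovered.

**Lemma 3.4.** *Let $\mathcal F$ be as in Theorem 1, and let $m\,\nu f^2\le2\lambda$ for all $f\in\mathcal F$. Then for $t\ge1$*
$$\log E\exp\Big(tm\sup_f|\hat\nu_mf-\nu f|\Big)\le C\big(td+d\log(e+m/d)+\lambda e^{4t}\big).$$

*Proof.* Put $H(k)=D\max(1,k/d)^L$. For any points $z_1,\dots,z_k$, the $L_1$-dense property gives a net of at most $H(k)$ functions such that each $f$ has some $f'$ in the net with $\sum_i|f(z_i)-f'(z_i)|\le d$.

Let $A=\lceil e^{4t}\rceil$ and $k=Am$. Let $z_i,z_i'$, $1\le i\le k$, be independent with law $\nu$, and put $T=\sup_f\sum_if(z_i)^2$. We first show that
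$$Ee^{T/2}\le H(2k)e^{3d+3A\lambda}.\tag{3.16}$$
Write $h_i=f(z_i)^2$ and $h_i'=f(z_i')^2$. Since $k\,\nu f^2\le2A\lambda$, Jensen's inequality and symmetry give
$$Ee^{T/2}\le e^{3A\lambda}E\sup_f\exp\sum_i\frac{h_i-3h_i'}2=e^{3A\lambda}E\sup_f\exp\sum_i\Big(\omega_i(h_i-h_i')-\frac{h_i+h_i'}2\Big).$$
Fix the $2k$ points. Passing to a net for them changes the last sum by at most $3d$. For one function the expectation over the signs is at most 1, because $(h_i-h_i')^2\le h_i+h_i'$. This proves (3.16).

Now divide $z_1,\dots,z_k$ into $m$ blocks of size $A$. Choose one point $\eta_j$ from each block, uniformly and independently, and put
$$Y(f)=\sum_{j=1}^mf(\eta_j)-\frac1A\sum_{i=1}^kf(z_i).$$
Given the chosen indices and points, $Y(f)$ has expectation $(1-1/A)\sum_j(f(\eta_j)-\nu f)$. So the expectation in the lemma is at most $E\exp(2t\sup_f|Y(f)|)$.

Given all the $z_i$, the variable $Y(f)$ is a sum of independent centred terms. They are bounded by 2, and their total variance is at most $T/A$. By Bennett's estimate, the conditional expectation of $e^{\pm2tY(f)}$ is at most $\exp(e^{4t}T/4A)\le e^{T/2}$. Passing to a net changes $Y(f)$ by at most $d$. Therefore
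$$E\exp\Big(2t\sup_f|Y(f)|\Big)\le2H(k)e^{2td}Ee^{T/2},$$
and (3.16) completes the proof. ∎

We can now finish the proof of Theorem 1. Since $\nu(f-f')^2\le2\nu|f-f'|$, we have $\mathcal N(t,\mathcal F,L_2(\nu))\le D(2/t^2)^L$ for $t\le1$. Hence $J(\delta)\le C\sqrt{d\delta}$ and $I\le Cd$. Theorem 2, applied with $\varepsilon/C$ in place of $\varepsilon$, gives (1.1), (1.2) and the statement about $f^*$.

For $m>d$, the choice $\delta=(d/m)^{1/5}$ in (3.15) gives $r_m(1)\le C(d/m)^{3/5}$. In (3.13) take
$$M=1+s\lambda+de^{5C_0s}.$$
Then
$$e^{C_0s}\sum_{M\le m\le n}r_m(1)^2\le Ce^{C_0s}d\,(d/M)^{1/5}\le Cd.$$
Moreover, $d\log(e+M/d)\le Csd+s\lambda$. So Lemma 3.4 with $t=2s$ gives $B(s,M)\le C(d+\lambda e^{8s})$.

Since $\Delta_1\le Cd$, we conclude that $|\psi'(\theta)|\le Cd+\lambda e^{C_1s}$ for $s\ge1$. Formula (3.14) with $a=Cd$ and $w=\lambda$ is (1.3). ∎

## 4. Remarks on the method, and two problems.

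Estimating $K(\theta)$ and integrating is the entropy method, which Ledoux [7] introduced in this subject. Its usual form treats all sample points alike and estimates the effect of each of them with the others fixed. This leads to the sum $\sum_jf^*(\xi_j)^2$, and so to $\Sigma^2$ or $EZ$.

Our gain comes from choosing the order in which the sample is uncovered. When $m$ points are hidden, the part of their influence that has no Gaussian counterpart is about $r_m$ on average. By (3.4) this part has a fixed sign, so at some place it is no larger than its average. We uncover that place and pay $r_m^2$ per point, whereas averaging over all places would only give a bound of order $r_m$. The influential points are left to the end, when few points remain.

Some ingredients have known relatives. Adaptive orders of revealing coordinates appear in variance inequalities for decision trees, such as that of O'Donnell, Saks, Schramm and Servedio [12]. The subtracted term $\varepsilon\nu f^2$ in $r_m(\varepsilon)$ is an offset in the sense of Liang, Rakhlin and Sridharan [8]. The use of a much larger auxiliary sample in Lemma 3.4 goes back to Devroye [3].

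The theorems describe the fluctuation of $Z$, but they do not compute $EZ$. They also use the identical distribution of the $\xi_j$, through (3.9), which lets us stay in states with $m\nu\le2n\mu$.

**Problem 1.** *Does Theorem 1 hold for independent variables with different distributions, with $\sup_f\sum_jEf(\xi_j)^2$ in place of $n\sigma^2$?*

**Problem 2.** *Let $Z$ be the largest number of sample points in a set from a class of fixed VC dimension $V$, and let $n\sigma^2\to0$. By (1.3), $Z$ takes one of $CV$ consecutive values with probability tending to one. Are $V+1$ values enough?*
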